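# Oracle lower bounds for k-submodular maximization with a knapsack and few matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone $k$-submodular function can be maximized with ratio $k/(2k-1)$ without constraints, and with ratio $1/2$ under one matroid. We bound the ratio attainable under a knapsack and $m$ matroids when $m$ is small. For every $k\ge2$, seven partition matroids rule out the ratio $0.98\,k/(2k-1)$ unless $2^{\Omega(\sqrt n)}$ value queries are made. Three and four matroids likewise rule out $0.603$ and $0.577$, even for $k=1$. When $k$ is part of the input, two matroids limit algorithms with $\mathrm{poly}(n)\,k^{2-\Omega(1)}$ queries to $7/16$. For non-monotone functions required to be nonnegative only on feasible solutions, four matroids rule out $0.497$ with polynomially many queries. We also show that the algorithm of Yu et al. (2023), as written, can run forever without reaching any constant fraction of the optimum.

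**Keywords** k-Submodularity · Knapsack constraint · Matroid constraint · Query complexity

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

Let $G$ be a set of $n$ elements. A solution $\mathbf x=(X_1,\dots,X_k)\in(k+1)^G$ consists of $k$ disjoint subsets of $G$. The elements of $X_i$ have *label* $i$, and $U(\mathbf x)=\bigcup_iX_i$ is the support. The meet $\mathbf x\sqcap\mathbf x'$ keeps the labels on which two solutions agree. The join $\mathbf x\sqcup\mathbf x'$ keeps the labels of both, but omits elements that receive two different labels. A function $f$ is *$k$-submodular* if

$$f(\mathbf x)+f(\mathbf x')\ge f(\mathbf x\sqcup\mathbf x')+f(\mathbf x\sqcap\mathbf x')\quad\text{for all }\mathbf x,\mathbf x'.$$

Given weights $w_v$, a budget $B$ and matroids $(G,\mathcal L_j)$, we study

$$\max\Big\{f(\mathbf x)\ \Big|\ \sum_{v\in U(\mathbf x)}w_v\le B,\quad U(\mathbf x)\in\bigcap_{j=1}^m\mathcal L_j\Big\}.\tag{1}$$

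### 1.1 Related work

For problem (1), Yu et al. (2023) stated the ratios $\frac{1-e^{-(m+2)}}{m+2}$ in the monotone case and $\frac{1-e^{-(m+3)}}{m+3}$ in the non-monotone case, using an algorithm called KM-KM. Simpler constraints admit better ratios. For monotone functions, Iwata et al. (2016) obtained $k/(2k-1)$ without constraints, and Sakaue (2017) obtained $1/2$ under one matroid with $O(n^2k)$ queries. For nonnegative non-monotone functions, Wang et al. (2026) obtained $0.48$ under one matroid.

The known lower bounds are of two kinds. Those of the first kind do not depend on $m$. Nemhauser and Wolsey (1978) showed that $1-1/e$ cannot be exceeded under a cardinality constraint. Ward and Živný (2016) proved the bound $1/2$ for non-monotone functions with $k=2$. For monotone functions, Iwata et al. (2016) proved the bound $(k+1)/(2k)$, and Chen (2026) sharpened it to $k/(2k-1)$. None of these is below $1/2$.

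Those of the second kind are asymptotic in $m$ and already hold for linear objectives. Under complexity assumptions, Hazan et al. (2006) proved the bound $O(\log m/m)$ and Lee et al. (2025) proved $(12+\varepsilon)/m$. Hajiaghayi and Mittal (2026) obtained $(4+\varepsilon)/m$ for sufficiently large $m$, also unconditionally for polynomially many independence queries. These statements do not cover small values such as $m=3$ or $m=7$. For such values we know of no earlier bound stronger than those of the first kind.

### 1.2 Our contributions

We hide the optimum in two layers. An algorithm must choose the right *bundles* of elements, and must also solve a hard problem inside each bundle. Under one matroid it could take a small part of every bundle, where the inner problem is nearly linear. We show that a few matroids restrict this enough for the two losses to combine.

- For monotone functions, every $k\ge2$ and $m\ge7$, the ratio $0.98\,k/(2k-1)$ requires $2^{\Omega(\sqrt n)}$ queries. This ratio is below $1/2$ for $k\ge26$. The same query bound holds for $0.603$ when $m\ge3$ and for $0.577$ when $m\ge4$, for every $k\ge1$.
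- For monotone functions, $m\ge2$ and $k$ part of the input, algorithms with $\mathrm{poly}(n)\,k^{2-\Omega(1)}$ queries cannot exceed $1-(1-2^{-m})^{2^{m-1}}$. This is $7/16$ for $m=2$.
- For non-monotone functions, every $k\ge2$ and $m\ge4$, the ratio $0.497$ requires $2^{\Omega(\sqrt n)}$ queries. Here the functions are nonnegative on feasible solutions but may be negative elsewhere.
- For a fixed seed size, KM-KM can run forever while every iterate has value $O(1/n)$ times the optimum.

The lower bounds use no complexity assumption. The matroids are explicit partition matroids, and the knapsack is never binding. We do not claim that the constants are tight.

Several ingredients are known. The outer function follows Nemhauser and Wolsey (1978) and Mirrokni et al. (2008). Hiding a labelling is due to Iwata et al. (2016), and our label bundle by itself only recovers the threshold of Chen (2026). Hazan et al. (2006) used expansion to force a matching toward one of several alternatives. Our expansion estimate is a standard first-moment count, as in Bollobás (1981). The contribution is the two-layer composition and the resulting bounds.

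### 1.3 Organization

Section 2 gives the basic facts and Sect. 3 describes the construction. Sections 4 and 5 treat monotone and non-monotone functions. Section 6 gives the example for KM-KM, and Sect. 7 concludes. Lemmas 2–7 are proved in the Appendix.

## 2 Preliminaries

### 2.1 k-Submodular function

Write $\mathbf x\preceq\mathbf x'$ if $X_i\subseteq X_i'$ for all $i$. For $v\notin U(\mathbf x)$, let $f_{\mathbf x}(v,i)$ be the gain from adding $v$ with label $i$. The function $f$ is *monotone* if all gains are nonnegative. It is *orthant submodular* if gains are nonincreasing along $\preceq$. It is *pairwise monotone* if $f_{\mathbf x}(v,i)+f_{\mathbf x}(v,j)\ge0$ whenever $i\ne j$.

**Lemma 1** (Ward and Živný 2016) *A function is $k$-submodular if and only if it is orthant submodular and pairwise monotone.*

Let $D\subseteq\mathbb R_+^2$ be convex and down-closed. Call a continuously differentiable $\varphi:D\to\mathbb R$ *diminishing* if both partial derivatives are nonnegative and nonincreasing in both variables.

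**Lemma 2** *Let $\varphi$ be diminishing, and let $Z,Y$ be monotone $k$-submodular functions such that $(Z,Y)$ takes values in $D$. Suppose that, for each pair $(v,i)$, the gain of $(v,i)$ is identically zero in at least one of $Z,Y$. Then $\varphi(Z,Y)$ is monotone $k$-submodular.*

### 2.2 Constraints and queries

In Sects. 3–5, all weights are $1$ and $B=n$. Each matroid partitions $G$ into classes and allows one element per class. A bound for $m$ matroids extends to larger $m$ by repeating a matroid.

An algorithm knows the constraints and has unlimited computing power. It may query $f$ at any solution, feasible or not, and must return a feasible solution. It has *ratio* $r$ if its expected value is at least $r\cdot\mathrm{OPT}$ on every instance.

**Lemma 3** *Fix the constraints, a function $f_0$, and numbers $a\ge0$ and $a'>0$. Suppose that $f_0\le a$ on feasible solutions. Let $f$ be a random function whose optimum is always at least $a'$, with $\Pr[f(\mathbf x)\ne f_0(\mathbf x)]\le\pi$ for every fixed $\mathbf x$. Then an algorithm making at most $Q$ queries has ratio at most $a/a'+(Q+1)\pi$.*

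We also use Hoeffding's inequality: an average of $N$ independent $[0,1]$-valued variables exceeds its mean by more than $\eta$ with probability at most $e^{-2\eta^2N}$.

## 3 Construction overview

### 3.1 A tangent extension

Fix $\eta\in(0,1/4)$. We use two increasing concave profiles, each with an integer $\ell\ge2$ and a domain $D$:

$$\Psi_R(t)=1-(1-t/R)^R,\qquad \ell=R,\qquad D=[0,1]\times[0,R-1];$$

$$\Lambda_k(t)=\frac{1-(1-t)^q}{q},\quad q=2-\frac1k,\qquad \ell=k,\qquad D=\{(z,y)\in\mathbb R^2_+:z+y\le1\}.$$

For either profile $\psi$ and $(z,y)\in D$, define

$$\widehat\psi(z,y)=\psi(t_*)+\psi'(t_*)(z+y-t_*),\qquad t_*=\min\Big\{z+y,\ \frac{\ell(y+\eta)}{\ell-1}\Big\}.$$

Here $z$ will measure correct choices and $y$ incorrect ones.

**Lemma 4** *For both profiles:*

1. *$\widehat\psi$ is diminishing.*
2. *$\psi(z+y)\le\widehat\psi(z,y)\le1$, with equality on the left if $z\le(z+y)/\ell+\eta$.*
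3. *$\widehat\psi(z,0)\ge(1-2\eta)z$.*

### 3.2 Bundles

**Definition 1** A *bundle with leakage $p$* is a finite set $E$ with a fixed function $h$, a random function $h_\sigma\ge h$, and a *key* $\mathbf o_\sigma\in(k+1)^E$. Both functions are monotone $k$-submodular on $(k+1)^E$, take values in $[0,1]$, and vanish at $\mathbf 0$. We require

$$h_\sigma(\mathbf o_\sigma)\ge1-2\eta,\qquad \Pr[h_\sigma(\mathbf x)\ne h(\mathbf x)]\le p\quad\text{for every fixed }\mathbf x.$$

We use three bundles.

*Pair bundle.* The set $E$ has two elements, and the key labels both uniformly and independently. Let $h(\mathbf x)=1/2$ for $\mathbf x\ne\mathbf0$. Let $h_\sigma=h$, except that $h_\sigma(\mathbf o_\sigma)=1$.

*Label bundle* ($k\ge2$). Let $E=[s]$, and let the key label all elements uniformly and independently. Suppose that $\mathbf x$ labels $zs$ elements as the key does and $ys$ elements differently. Put $h(\mathbf x)=\Lambda_k(z+y)$ and $h_\sigma(\mathbf x)=\widehat\Lambda_k(z,y)$.

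*Copy bundle* ($C\ge2$). Let $E=[s]\times[C]$ and choose $\sigma\in[C]^s$ uniformly. The key gives label $1$ to the elements $(a,\sigma_a)$, $a\in[s]$. Suppose that $U(\mathbf x)$ contains $zs$ of these elements and $ys$ others. Put $h(\mathbf x)=\Psi_C(z+y)$ and $h_\sigma(\mathbf x)=\widehat\Psi_C(z,y)$.

**Lemma 5** *These are bundles with leakages $k^{-2}$, $e^{-2\eta^2s}$ and $e^{-2\eta^2s}$, respectively.*

### 3.3 Blocks and instances

A *block* consists of $R\ge2$ disjoint copies of a bundle and $m$ partition matroids on their union. We require that the support of any key, placed in any one copy, is independent in all $m$ matroids.

An instance consists of $N$ disjoint blocks, with the direct sums of their matroids. Let $\mathbf x_{ij}$ be the restriction of $\mathbf x$ to bundle $j$ of block $i$. Choose $r_1,\dots,r_N\in[R]$ uniformly, independently of each other and of $\sigma$. Define

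$$Z(\mathbf x)=\frac1N\sum_i h_\sigma(\mathbf x_{ir_i}),\quad Y(\mathbf x)=\frac1N\sum_i\sum_{j\ne r_i}h(\mathbf x_{ij}),\quad T(\mathbf x)=\frac1N\sum_{i,j}h(\mathbf x_{ij}),$$

$$f=\widehat\Psi_R(Z,Y),\qquad f_0=\Psi_R(T).\tag{2}$$

**Lemma 6** *The function $f$ is monotone $k$-submodular, $f(\mathbf 0)=0$, and $f\ge f_0$. The solution that places the key in bundle $r_i$ of every block $i$ is feasible and has value at least $(1-2\eta)^2$. For every fixed $\mathbf x$,*

$$\Pr[f(\mathbf x)\ne f_0(\mathbf x)]\le\pi:=Np+e^{-2\eta^2N}.$$

By Lemma 3, it remains to find blocks on which every feasible solution has small $T$.

## 4 Analysis for monotone k-submodular maximization

We begin with blocks in which a feasible solution can use only one bundle.

**Theorem 1** *Fix $m\ge2$ and $d,\gamma,\varepsilon>0$. For all sufficiently large $k$, no algorithm making at most $n^dk^{2-\gamma}$ queries has ratio*

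$$1-(1-2^{-m})^{2^{m-1}}+\varepsilon$$

*for problem (1) with nonnegative monotone $f$.*

*Proof* Let the elements of a block be the vectors in $\{0,1\}^m$. Matroid $j$ partitions them by their $j$th coordinate. Two vectors are independent in all matroids exactly when they differ in every coordinate. Make the $R=2^{m-1}$ antipodal pairs into pair bundles.

A feasible solution meets at most one bundle per block. Hence $T\le1/2$, and

$$f_0\le\Psi_R(1/2)=1-(1-2^{-m})^{2^{m-1}}.$$

Take $N=\lceil\ln^2k\rceil$, so $n=2^mN$. For fixed $\eta$,

$$(Q+1)\pi\le(n^dk^{2-\gamma}+1)(Nk^{-2}+e^{-2\eta^2N})\longrightarrow0\qquad(k\to\infty).$$

Lemmas 3 and 6 give the claim when $\eta$ is small enough. □

Together with the algorithm of Sakaue (2017), this separates one matroid from two.

**Corollary 1** *Let $f$ be nonnegative and monotone, let $k$ be part of the input, and allow $\mathrm{poly}(n)\,k$ queries. The ratio $1/2$ is attainable under one matroid, but no constant ratio above $7/16$ is attainable under two.*

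Theorem 1 does not cover algorithms that enumerate pairs of labels. To cover those we need large bundles, and we control how they mix by a bipartite graph. Put $L(t)=-t\ln t$ and

$$\Phi_m(\alpha,\beta)=L(\alpha)+L(\beta)-(m-1)\big[L(1-\alpha)+L(1-\beta)\big]+mL(1-\alpha-\beta).$$

Let $\theta_3(t)=\theta_4(t)=1-e^{-t}$ and $\theta_7(t)=t-t^2/2$. In Table 1, $b'$ is the next value of $b$ for the same $m$, or $\tau/2$ in the last row for that $m$.

**Table 1** Parameters of the graphs. The last column is rounded up.

| $m$ | $b$ | $\tau$ | $b'$ | $\Phi_m(\tau-b,b)$ | $\theta_m(\tau-b')+\theta_m(b')$ |
|---|---|---|---|---|---|
| 3 | 0 | 1 | .22 | – | .7391 |
| 3 | .22 | .94 | .34 | −.024 | .7395 |
| 3 | .34 | .923 | .4615 | −.004 | .7394 |
| 4 | 0 | 1 | .05 | – | .6621 |
| 4 | .05 | .96 | .10 | −.046 | .6721 |
| 4 | .10 | .92 | .15 | −.009 | .6763 |
| 4 | .15 | .90 | .19 | −.033 | .6814 |
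| 4 | .19 | .88 | .26 | −.012 | .6911 |
| 4 | .26 | .86 | .43 | −.010 | .6990 |
| 7 | 0 | 1 | .07 | – | .5651 |
| 7 | .07 | .85 | .11 | −.032 | .5702 |
| 7 | .11 | .79 | .14 | −.011 | .5690 |
| 7 | .14 | .76 | .17 | −.015 | .5715 |
| 7 | .17 | .74 | .19 | −.032 | .5707 |
| 7 | .19 | .72 | .22 | −.006 | .5708 |
| 7 | .22 | .705 | .25 | −.008 | .5703 |
| 7 | .25 | .695 | .29 | −.013 | .5710 |
| 7 | .29 | .69 | .345 | −.031 | .5710 |

**Lemma 7** *Let $m\in\{3,4,7\}$, and let $s$ be a sufficiently large multiple of $1000$. There are $m$ perfect matchings between two copies of $[s]$ with the following property. Suppose that a vertex set contains no matching edge and has $\alpha s$ vertices on one side and $\beta s$ on the other, where $\alpha\ge\beta$. Then some row of Table 1 for $m$ satisfies $\beta\le b'$ and $\alpha+\beta\le\tau$.*

Since $\theta_m$ is increasing and concave on $[0,1]$ and $b'\le\tau/2$, this row gives

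$$\theta_m(\alpha)+\theta_m(\beta)\le\theta_m(\tau-b')+\theta_m(b').\tag{3}$$

Form a *graph block* with $R=2$ by placing a label bundle or a copy bundle on each side. The element $a$, or $(a,c)$, sits at vertex $a$ of its side. Matroid $j$ has one class for each edge of matching $j$, consisting of the elements at its two ends. A feasible solution has at most one element per vertex, and its vertices contain no matching edge. Every key is feasible.

In all uses of graph blocks we take $N=s$. For fixed $\eta$ and $C$, we then have $n=\Theta(s^2)$ and $\pi=(s+1)e^{-2\eta^2s}$. Thus there is $c=c(\eta,C)>0$ such that

$$(2^{c\sqrt n}+1)\pi\longrightarrow0\qquad(s\to\infty).\tag{4}$$

**Theorem 2** *There is a constant $c>0$ such that, for every $k\ge2$ and $m\ge7$, no algorithm making at most $2^{c\sqrt n}$ queries has ratio $0.98\,k/(2k-1)$ for problem (1) with nonnegative monotone $f$.*

*Proof* Use graph blocks with $m=7$ and label bundles. Since $(1-t)^q\ge(1-t)^2$ on $[0,1]$, we have $\Lambda_k\le(2/q)\theta_7$. By (3) and Table 1, every feasible solution has $T\le0.5715\,(2/q)$.

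The function $\Psi_2(t)=t-t^2/4$ is increasing and concave on $[0,2]$ and vanishes at $0$. As $2/q\ge1$,

$$f_0\le\frac2q\,\Psi_2(0.5715)<0.4899\cdot\frac2q=0.9798\,\frac{k}{2k-1}.$$

Choose $\eta$, independently of $k$, so that $0.9798/(1-2\eta)^2<0.9799$. Lemmas 3 and 6 and (4) complete the proof. □

**Corollary 2** *For $k\ge26$ and $m\ge7$, no algorithm with polynomially many queries has ratio $1/2$ for problem (1), even for nonnegative monotone $f$.*

Copy bundles give bounds that do not depend on $k$.

**Theorem 3** *There is a constant $c>0$ such that the following holds for every $k\ge1$. For problem (1) with nonnegative monotone $f$, no algorithm making at most $2^{c\sqrt n}$ queries has ratio $0.603$ when $m\ge3$, or ratio $0.577$ when $m\ge4$.*

*Proof* Use graph blocks with copy bundles. Let

$$\delta_C=\max_{0\le t\le1}\big|\Psi_C(t)-(1-e^{-t})\big|,$$

which tends to $0$ as $C\to\infty$. By (3), feasible solutions satisfy $T\le0.7395+2\delta_C$ for $m=3$ and $T\le0.6990+2\delta_C$ for $m=4$. Moreover,

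$$\Psi_2(0.7395)<0.6028,\qquad\Psi_2(0.6990)<0.5769.$$

Fix $C$ large and $\eta$ small, and apply Lemmas 3 and 6 and (4). □

For $k=1$ and $m=3$, this bounds monotone submodular maximization over three-dimensional matchings, with parallel hyperedges allowed, by $0.603<1-1/e$.

## 5 Analysis for non-monotone k-submodular maximization

The preceding bounds remain valid when monotonicity is not assumed. We now go below $1/2$ with four matroids and any $k\ge2$. For this we require nonnegativity only on feasible solutions, which is weaker than the usual assumption.

**Theorem 4** *There is a constant $c>0$ such that, for every $k\ge2$ and $m\ge4$, no algorithm making at most $2^{c\sqrt n}$ queries has ratio $0.497$ for problem (1) over the $k$-submodular functions that vanish at $\mathbf0$ and are nonnegative on feasible solutions.*

*Proof* Take the instance of Theorem 3 with $m=4$. Its functions in (2) depend only on the support. Write them as set functions $g$ and $g_0$, so that $g$ is monotone submodular. Define

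$$F(\mathbf x)=\frac43\,g(X_1)+\frac{|U(\mathbf x)|-2|X_1|}{3Ns},$$

and define $F_0$ in the same way from $g_0$. For each fixed $\mathbf x$, the two values differ with probability at most $\pi$.

The gain of label $1$ is $4/3$ times a gain of $g$, minus $1/(3Ns)$. Every other label has gain $1/(3Ns)$. Hence $F$ is orthant submodular and pairwise monotone, and so is $k$-submodular by Lemma 1.

Let $\mathbf x$ be feasible and put $\bar u=|X_1|/(Ns)\le1$. We have $\Psi_R(t)\ge1-e^{-t}\ge t/2$ on $[0,1]$. Applying this in both layers gives $g(X_1)\ge g_0(X_1)\ge\bar u/4$, so $F(\mathbf x)\ge0$.

The solution in Lemma 6 has $Ns$ elements, all with label $1$. Therefore

$$\mathrm{OPT}\ge\tfrac43(1-2\eta)^2-\tfrac13.\tag{5}$$

To bound $F_0$, we use

$$\tfrac43\Psi_2(T)=T+\tfrac1{12}-\tfrac13\big(T-\tfrac12\big)^2\le T+\tfrac1{12}.$$

Consider a block in which $\mathbf x$ has side densities $\alpha\ge\beta$, and let $u\le\alpha$ and $u'\le\beta$ be the corresponding densities of label $1$. Then $F_0(\mathbf x)-1/12$ is at most the average over the blocks of

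$$\big(1-e^{-u}-\tfrac23u\big)+\big(1-e^{-u'}-\tfrac23u'\big)+\frac{\alpha+\beta}3+2\delta_C.\tag{6}$$

Put $\omega(t)=\max_{0\le u\le t}(1-e^{-u}-2u/3)$. The maximum is attained at $u=\min\{t,\ln(3/2)\}$, so $\omega<0.06303$. By Lemma 7, expression (6) is at most

$$0.06303+\omega(b')+\tau/3+2\delta_C$$

for one of the six rows with $m=4$. Rounded up, the six values of $\omega(b')+\tau/3$ are

$$0.3488,\quad0.3485,\quad0.3460,\quad0.3464,\quad0.3490,\quad0.3497.$$

Thus $F_0<0.4961+2\delta_C$ on feasible solutions. For large $C$ and small $\eta$, the theorem follows from Lemma 3, (4) and (5). □

## 6 An example for KM-KM

KM-KM fixes a seed of $\lambda$ labelled elements. A *swap* inserts one labelled element and deletes at most $m$ non-seed elements, preserving feasibility. Its *density* is its gain divided by the weight of the inserted element.

While a swap of positive density exists, KM-KM performs one of maximum density. It then erases all non-seed labels and reassigns them greedily, one element at a time. This last step can undo the gain.

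**Theorem 5** *Let $k\ge2$, $m\ge1$, $\lambda\ge0$ and $n\ge3(\lambda+1)$. There is an instance of problem (1) on $n$ elements, with nonnegative monotone $f$ and $\mathrm{OPT}\ge n$, on which KM-KM never stops and every iterate has value at most $7\lambda+6$. This holds for every feasible seed, relabelling order and tie-breaking rule.*

*Proof* Take $\lambda+1$ disjoint triples of elements of weight $1$. The remaining elements are *plain* and have weight $2$. The budget is the total weight. Each matroid allows at most two elements from each triple and imposes no other restriction.

A selected plain element contributes $1$ to $f$, whatever its label. Suppose that $j$ selected elements of a triple have labels other than $1$. The triple contributes $3j$ if none of its elements has label $1$, and $4+j$ otherwise.

Before label $1$ occurs in a triple, its gain is $4-2j\ge0$, and every other label has gain $3$. Afterwards, these gains are $0$ and $1$. So $f$ is monotone $k$-submodular. A feasible solution obtains at most $6$ from a triple, and this is attainable. Hence $\mathrm{OPT}\ge n$.

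Some triple is disjoint from the seed. Greedy relabelling gives its first selected element label $1$, and its second a different label. There are two cases.

Case 1: At most one element of the triple is selected. Adding another gains at least $1$.

Case 2: Two elements are selected, with value $5$. Replacing the element of label $1$ by the third element with label $2$ gives value $6$.

A swap of density at least $1$ therefore always exists. A swap inserting a plain element has density at most $1/2$. So KM-KM never stops and never inserts a plain element, and its value stays at most $\lambda+6(\lambda+1)$. □

Thus Theorem 1 of Yu et al. (2023) fails for the algorithm as written, even if it is stopped early and returns its best iterate. The identity preceding their Eq. (32), used for both of their theorems, assumes that relabelling preserves the gain of a swap. The example does not rule out attaining their ratios with a modified algorithm.

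## 7 Conclusions

For every $k\ge2$, seven partition matroids make monotone $k$-submodular maximization strictly harder than the unconstrained problem. Two matroids already exclude the ratio $1/2$ for algorithms with $\mathrm{poly}(n)\,k^{2-\Omega(1)}$ queries, when $k$ is part of the input. The exact thresholds are not determined here. In particular, we do not know the least number of matroids that excludes $1/2$ for nonnegative functions when any polynomial number of queries is allowed.

## Appendix

**Proof of Lemma 2:**

Let $\mathbf x\preceq\mathbf x'$ and $v\notin U(\mathbf x')$. By symmetry, assume that $(v,i)$ does not affect $Y$. Its gains in $Z$ at $\mathbf x$ and $\mathbf x'$ satisfy $\Delta\ge\Delta'\ge0$. Its gains in $\varphi(Z,Y)$ are therefore

$$\int_0^{\Delta}\partial_1\varphi(Z(\mathbf x)+t,Y(\mathbf x))\,dt\ \ge\ \int_0^{\Delta'}\partial_1\varphi(Z(\mathbf x')+t,Y(\mathbf x'))\,dt\ \ge\ 0.$$

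Apply Lemma 1. □

**Proof of Lemma 3:**

Fix the random bits and run the algorithm on $f_0$ for at most $Q$ queries. The queries and any output do not depend on $f$. With probability at least $1-(Q+1)\pi$, the two functions agree on all of these solutions. The run on $f$ is then identical, and $f(\text{output})/\mathrm{OPT}\le a/a'$. Otherwise this quotient is at most $1$. Averaging over the random bits and $f$ gives an instance on which the expected quotient is at most $a/a'+(Q+1)\pi$. □

**Proof of Lemma 4:**

Write $t=z+y$ and $t_0=\ell(y+\eta)/(\ell-1)$. The condition $t\le t_0$ is equivalent to $z\le t/\ell+\eta$. In this region, $\widehat\psi=\psi(t)$ and both partial derivatives equal $\psi'(t)$.

In the region $t>t_0$,

$$\partial_z\widehat\psi=\psi'(t_0),\qquad\partial_y\widehat\psi=\psi'(t_0)+\frac{\ell}{\ell-1}\psi''(t_0)(t-t_0).$$

The first expression is nonnegative and nonincreasing in both variables. The second equals

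$$(1+\eta-z)(1-t_0/R)^{R-2}\quad\text{for }\Psi_R,\qquad(1-t)(1-t_0)^{-1/k}\quad\text{for }\Lambda_k.$$

Both are nonnegative and nonincreasing in $z$, and the former is nonincreasing in $y$. For $t<1$, the logarithmic derivative of the latter in $y$ is

$$-\frac1{1-t}+\frac1{(k-1)(1-t_0)}\le0.$$

The derivatives in the two regions agree at $t=t_0$. For $\Lambda_k$ this includes $t=t_0=1$, where they all tend to $0$. This proves part 1.

The lower bound in part 2 follows from concavity. For the upper bound, $\Lambda_k'\le1$ gives $\widehat\Lambda_k\le t\le1$. The value $\widehat\Psi_R$ is either $\Psi_R(t)$ or $1-(1+\eta-z)(1-t_0/R)^{R-1}$, and so is at most $1$.

If $y=0$, then $t_*\le2\eta$. Both profiles satisfy $\psi(t_*)\ge t_*\psi'(t_*)$ and $\psi'(t_*)\ge1-t_*$. Hence $\widehat\psi(z,0)\ge z\psi'(t_*)\ge(1-2\eta)z$. □

**Proof of Lemma 5:**

In the pair bundle, the first element has gain $1/2$ and the second has gain $0$ or $1/2$. Both functions are therefore monotone $k$-submodular. A fixed solution equals the key with probability at most $k^{-2}$.

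In the other two bundles, $h$ is an increasing concave function of the support size. Each labelled element adds $1/s$ to exactly one of $z,y$. Lemmas 2 and 4 give all the requirements on $h_\sigma$ except leakage.

For a fixed solution, $z+y$ does not depend on $\sigma$. Also, $z$ is an average of $s$ independent Bernoulli variables, with mean $(z+y)/\ell$. Hoeffding's inequality and part 2 of Lemma 4 give leakage $e^{-2\eta^2s}$. □

**Proof of Lemma 6:**

The functions $Z$ and $Y$ depend on disjoint sets of elements, so Lemmas 2 and 4 show that $f$ is monotone $k$-submodular. Clearly $f(\mathbf0)=0$. Since $h_\sigma\ge h$, we have $f\ge\Psi_R(Z+Y)\ge f_0$.

The solution formed from the keys is feasible by the definition of a block. It has $Z\ge1-2\eta$ and $Y=0$, so part 3 of Lemma 4 bounds its value.

Now fix $\mathbf x$ and put $Z_0=\frac1N\sum_ih(\mathbf x_{ir_i})$. A union bound gives $\Pr[Z\ne Z_0]\le Np$. We have $Z_0+Y=T$, which is not random, and $\mathbb EZ_0=T/R$. By Hoeffding's inequality, $\Pr[Z_0>T/R+\eta]\le e^{-2\eta^2N}$. Outside these two events, part 2 of Lemma 4 gives $f(\mathbf x)=\Psi_R(T)=f_0(\mathbf x)$. □

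**Proof of Lemma 7:**

Fix a row with $b>0$. We first show that $\Phi_m(\tau-\beta,\beta)$ is nonincreasing on $b\le\beta\le\tau/2$. Its derivative is

$$\ln\mu(\tau-\beta)-\ln\mu(\beta),\qquad\mu(t)=t(1-t)^{m-1}.$$

The function $\mu$ increases up to $1/m$ and then decreases. So the derivative is nonpositive for $\beta\ge1/m$. For $b\le\beta<1/m$, we have $\tau-\beta>\tau-1/m$, and Table 1 gives

$$\begin{aligned}
m=3:&\quad\mu(\beta)\ge\mu(.22)>.13>\mu(.58)\ge\mu(\tau-\beta),\\
m=4:&\quad\mu(\beta)\ge\mu(.05)>.04>\mu(.61)\ge\mu(\tau-\beta),\\
m=7:&\quad\mu(\beta)\ge\mu(.07)>.04>\mu(.54)\ge\mu(\tau-\beta).
\end{aligned}$$

The derivative is again nonpositive. By symmetry and Table 1, $\Phi_m(\alpha,\beta)<-0.003$ whenever $\alpha+\beta=\tau$ and $\alpha,\beta\ge b$.

Choose the $m$ matchings uniformly and independently. The expected number of edge-free vertex sets with side sizes $\alpha s$ and $\beta s$ is

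$$\binom s{\alpha s}\binom s{\beta s}\left[\binom{(1-\alpha)s}{\beta s}\Big/\binom s{\beta s}\right]^m=\exp\big(s\,\Phi_m(\alpha,\beta)+O(\ln s)\big),$$

uniformly, by Stirling's formula. There are $O(s)$ relevant pairs of sizes over all rows. For large $s$, we can therefore fix the matchings so that no row with $b>0$ admits an edge-free set of size $\tau s$ with at least $bs$ vertices on each side. No larger such set exists either: since $2b\le\tau$, it could be shrunk to size $\tau s$ while keeping $bs$ vertices on each side.

Given an edge-free set with $\alpha\ge\beta$, take the last row for $m$ with $b\le\beta$. If $b>0$, the preceding paragraph gives $\alpha+\beta\le\tau$. If $b=0$, a single perfect matching gives $\alpha+\beta\le1=\tau$. Finally, $\beta\le b'$ by the choice of the row or, in the last row, because $\beta\le(\alpha+\beta)/2\le\tau/2$. □
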